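# Parametric Dual Maximization with a Certificate: Tight Bounds for Non-Convex Large Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint minimization of a regularized hinge loss and of sample weights that range over an arbitrary convex set. Zhou, Kang, and Spanos (2017) proved that Parametric Dual Maximization (PDM) stops on such problems after finitely many steps, but bounded neither its error nor the number of steps. We give a variant that certifies a $(1+\varepsilon)$-optimal solution for every kernel, with no non-degeneracy assumption. Let $N$ be the sample size, $D$ the larger of the two class diameters, and $\Lambda=(1+1/\varepsilon)D^2\,\mathrm{OPT}$. Up to a factor polynomial in $1/\varepsilon$, the method solves $\binom{N+\lceil\Lambda\rceil+1}{N}^{O(1)}$ linear programs. An unconditional lower bound for randomized algorithms matches this up to the constant in the exponent, at both low and high accuracy. For matroid constraints with small cocircuits, the number of linear programs becomes linear in $N$.

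## 1 Introduction

Many extensions of the support vector machine let the learner decide how much each loss term counts. Semi-supervised SVM (S³VM) chooses labels (Joachims 1999), latent SVM chooses hidden states (Felzenszwalb et al. 2010), and robust SVM chooses samples to ignore. Zhou, Kang, and Spanos (2017) treated these tasks together. Under a non-degeneracy condition, they reduced them to maximizing a convex function with finitely many quadratic pieces. Their PDM algorithm tests a global optimality condition at a few points of a level set by linear programming. Their final theorem states that it reaches an approximate maximizer in finitely many steps. There, "approximate" means that the sampled tests find no improvement, and no relation to the optimal value is proved.

Quantitative guarantees exist in several neighboring settings. General multi-parametric approximation schemes are exponential in the number of parameters, which here is $N$ (Helfrich et al. 2021). A separable sample in the unit ball with margin $\gamma$ has a coreset of size $O(1/(\varepsilon\gamma^2))$ (Har-Peled, Roth, and Zimak 2007; Gärtner and Jaggi 2009). Searching for such sets leads to algorithms that tolerate outliers; see also Ding and Xu (2015). Unsupervised hard margin SVM can be solved in time $N^{O(1/\gamma^2)}$ (Karnin et al. 2012). The margin error can be approximated in time exponential in $\tilde O(1/(\varepsilon\gamma^2))$ if part of the margin is given up (Diakonikolas, Kane, and Manurangsi 2019).

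The margin-based results each concern one particular constraint, and none treats the regularized soft margin objective. Known soft margin sparsification bounds control the classification error (Cotter, Shalev-Shwartz, and Srebro 2013), or have an additive error that grows with the total weight of the loss terms (Shalev-Shwartz et al. 2011). We know of no earlier matching upper and lower bounds for the full class.

This work supplies such bounds and makes four contributions. (1) We prove that $2k$ samples approximate the reciprocal of the parametric value within $D^2/k$, whatever the weights. (2) We derive a finite optimality condition and a certified algorithm. (3) We show that its number of linear programs is optimal up to the constant in the exponent. (4) For a family of matroid constraints that includes S³VM and latent SVM, we remove $N$ from the base of the exponential.

Section 2 states the problem and the main theorem. Section 3 gives the structural result, Section 4 the algorithms, and Section 5 the lower bounds. All proofs are in the supplementary material that follows the references.

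## 2 Large Margin Learning with Variable Weights

Let $\phi_1,\dots,\phi_N$ be the feature vectors of the samples under a positive semidefinite kernel. Let $y_i\in\{-1,+1\}$, with both labels present, and let $c_i>0$. For a classifier $(w,b)$ put $h_i=\langle w,\phi_i\rangle+b$. For $p\ge0$ define

$$\mathcal P(w,b;p)=\tfrac12\|w\|^2+\sum_{i=1}^Nc_ip_i(1-y_ih_i)_+,\qquad G(p)=\min_{w,b}\mathcal P(w,b;p).$$

Given a nonempty compact convex set $\mathbb P\subseteq[0,1]^N$, the problem is

$$\mathrm{OPT}=\min_{p\in\mathbb P}G(p).\tag{OPT1}$$

The restriction to the cube only fixes the scale of $c$. The function maximized by PDM is $-G$.

**Example 1** *For S³VM, list each unlabeled point once with each label and require its two weights to sum to one. Class balance is one more linear constraint. For latent SVM, each positive example is a bag of candidates whose weights sum to one. To discard $z$ outliers, require $\sum_ip_i=N-z$.*

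The function $G$ is concave, continuous and nondecreasing. Quadratic programming duality gives

$$G(p)=\max\Big\{\sum_i\alpha_i-\tfrac12\Big\|\sum_i\alpha_iy_i\phi_i\Big\|^2:\ 0\le\alpha_i\le c_ip_i,\ \sum_i\alpha_iy_i=0\Big\}.\tag1$$

Both optima are attained, and they are related by $w^*=\sum_i\alpha_iy_i\phi_i$.

Let $D=\max\{\|\phi_i-\phi_j\|:y_i=y_j\}$. Every Gaussian kernel has $D^2\le2$. Multiplying all $\phi_i$ by $t$ and dividing all $c_i$ by $t^2$ divides $G$ by $t^2$, so $D^2\,\mathrm{OPT}$ is scale free.

By a *linear program* (LP) we mean one call to an oracle that returns a minimizer of a given linear function over $\mathbb P$. For a fixed classifier, minimizing $\mathcal P(w,b;\cdot)$ is one LP.

**Definition 1 (LP Complexity)** *Consider randomized algorithms that know the data and $c$, have unlimited computing time, and access $\mathbb P$ only through LPs. Let $Q(N,\varepsilon,\beta)$ be the least number of LPs with which such an algorithm can return $p\in\mathbb P$ satisfying $G(p)\le(1+\varepsilon)\mathrm{OPT}$, with probability at least $2/3$, on every instance with $N$ samples and $D^2\,\mathrm{OPT}\le\beta$.*

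**Theorem 1 (Main Theorem)** *Let $\Lambda=(1+1/\varepsilon)\beta$.*

*(1) There is an absolute constant $c_0>0$ such that, uniformly over $0<\varepsilon\le c_0$ and $1\le\beta\le c_0N$,*
$$\log Q(N,\varepsilon,\beta)=\Theta\left(\log\binom{N+\lceil\Lambda\rceil}{N}\right).$$

*(2) For all fixed $\varepsilon,\beta>0$ with $\Lambda>1$, as $N\to\infty$,*
$$\Omega\big(N^{\lceil\Lambda\rceil-1}\big)\le Q(N,\varepsilon,\beta)\le O\big(N^{2\lceil\Lambda\rceil+5}\big).$$

*Both upper bounds are attained by a deterministic algorithm that is not given $\beta$.*

## 3 Sparse Approximation of the Parametric Value

Describing $G$ exactly may require exponentially many critical regions. An approximate description needs only the following directions, which depend on neither $p$ nor $c$.

**Definition 2 (Directions of Degree $k$)** *$\mathcal V_k$ is the set of differences $\nu_+-\nu_-$, where $\nu_\pm$ is an average of $k$ feature vectors with label $\pm1$. Repetitions are allowed, so $|\mathcal V_k|\le\binom{N+2k-1}{2k}$.*

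**Theorem 2** *Let $p\ge0$ satisfy $G(p)>0$ and $\theta:=D^2G(p)/k<1$. There are $v\in\mathcal V_k$, $b\in\mathbb R$ and $\lambda\in[G(p)/4,\ G(p)/(1-\sqrt\theta)]$ such that*
$$\frac1{\mathcal P(\lambda v,b;p)}\ \ge\ \frac1{G(p)}-\frac{D^2}k.$$

**Remark** The kernel matrix may be singular, and nothing is assumed about the support vectors. The sparse coefficients need not satisfy the box constraints of (1). This freedom is necessary, because when all $c_ip_i$ are tiny, every good dual solution is dense. The proof exchanges one sample at a time, an idea used for enclosing balls by Bădoiu and Clarkson (2008). The new step is to combine the exchange with a shift and a rescaling under which the dependence on the weights cancels.

## 4 A Finite Optimality Condition and Certified PDM

**A Finite Optimality Condition** The exact condition behind PDM has one test for each tangent plane along a level set of $G$. We replace these planes by finitely many affine upper bounds on $G$.

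**Definition 3 (Test Set)** *A finite set $\mathcal W$ of classifiers is a $(B,B')$-test set if every $p\in[0,1]^N$ with $G(p)\le B$ satisfies $\mathcal P(w,b;p)\le B'$ for some $(w,b)\in\mathcal W$.*

Solving one LP per member of a test set either gives a solution of value at most $B'$ or proves that $\mathrm{OPT}>B$. Fix $\varepsilon>0$ and write $\bar\varepsilon=\min(\varepsilon,1)$. For a level $L>0$ put

$$k_L=\lceil(1+1/\varepsilon)D^2L\rceil+2,\qquad g_L=1+\bar\varepsilon/(4k_L).$$

Let $\mathcal W(L)$ contain the classifiers $(\lambda v,\ y_j-\lambda\langle v,\phi_j\rangle)$ with

$$v\in\mathcal V_{k_L},\qquad 1\le j\le N,\qquad \lambda\in\{g_L^{t+1}L/4:\ t=0,\dots,\lceil\log_{g_L}(8k_L)\rceil\}.$$

If the whole sample is separable, add its hard margin classifier to $\mathcal W(L)$.

**Theorem 3** *$\mathcal W(L)$ is a $(g_LL,\ (1+\varepsilon)L)$-test set.*

**The Algorithm** We raise a certified lower bound until a solution comes within a factor $1+\varepsilon$ of it. Let $\Delta=\max_{i,j}\|\phi_i-\phi_j\|$, and let $U$ be the smaller of the two LP values $\min_{p\in\mathbb P}\sum_{y_i=\pm1}c_ip_i$. Put $L_0=\min(U,2/\Delta^2)$, with $2/0=\infty$.

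**Lemma 1** *We have $\Delta^2\,\mathrm{OPT}\le\max(8,16D^2\,\mathrm{OPT})$ and*
$$L_0\le\mathrm{OPT}\le\max(4,8D^2\,\mathrm{OPT})\,L_0.$$

> **Algorithm 1** Certified PDM
>
> 1. Compute $U$. If $U=0$, return its minimizer $p$ and a constant classifier of zero loss. Otherwise set $L=L_0$.
> 2. For every $(w,b)\in\mathcal W(L)$, minimize $\mathcal P(w,b;p)$ over $p\in\mathbb P$.
> 3. If some value is at most $(1+\varepsilon)L$, return that triple $(w,b,p)$ and $L$.
> 4. Otherwise replace $L$ by $g_LL$ and go to step 2.

**Theorem 4** *Algorithm 1 returns a solution of value at most $(1+\varepsilon)\mathrm{OPT}$. With $k=\lceil(1+1/\varepsilon)D^2\,\mathrm{OPT}\rceil+2$, the number of LPs it solves is*
$$O\left(N\Big(\frac{k\log k}{\bar\varepsilon}\Big)^2\binom{N+2k-1}{2k}\right).$$

**Remark** Each LP is formed from kernel values with polynomially many arithmetic operations. Enumerating sparse averages and solving one convex program for each is a known strategy for bilinear problems (Barman 2015). Theorem 2 makes the exponent linear in $1/\varepsilon$ and independent of the total weight.

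**Matroid Constraints** The base $N$ can be reduced when each selected sample has few possible replacements.

**Theorem 5** *Let $\mathbb P$ be the base polytope of a matroid whose cocircuits have at most $M$ elements, and let $c$ be constant on each cocircuit. Given $0<\varepsilon\le1$ and $\beta\ge\max(1,D^2\,\mathrm{OPT})$, a randomized algorithm finds a $(1+\varepsilon)$-optimal solution with probability at least $2/3$, using $N(3M)^{O(\beta/\varepsilon)}$ LPs.*

**Remark** Each LP is now a run of the greedy algorithm. We have $M=2$ for S³VM without class balance, and $M$ is the bag size for latent SVM. For $z$ outliers with equal weights, $M=z+1$. The algorithm guesses its way along a stochastic subgradient path. It is related to the random search of Ding and Xu (2015) and to the updates of Shalev-Shwartz et al. (2011).

## 5 Lower Bounds

**Hiding a Good Solution** We attach one good point to a set of bad ones. This device is familiar from oracle lower bounds for norm maximization (Brieden et al. 2001).

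**Lemma 2** *Fix the data, $c$ and $B>0$. Suppose an algorithm uses at most $Q$ LPs and is $(1+\varepsilon)$-optimal with probability at least $2/3$ whenever $\mathrm{OPT}\le B$. Let $\mathbb P_0\subseteq[0,1]^N$ be nonempty, compact and convex, with $G>(1+\varepsilon)B$ on $\mathbb P_0$. Then there is a random family of at most $Q+1$ halfspaces, all disjoint from $\mathbb P_0$, that covers each $q\in[0,1]^N$ with $G(q)\le B$ with probability at least $2/3$.*

**Theorem 6** *The lower bounds of Theorem 1 hold even when the kernel is linear and $\mathbb P$ is a polytope.*

**Remark** Since $\Lambda>\beta$ for every $\varepsilon$, no fixed polynomial number of LPs guarantees any constant approximation ratio on the whole class. This limits every version of PDM that accesses $\mathbb P$ through LPs, however it chooses its level set points.

**Individual Data Sets** Test sets are also essentially the best method on each particular data set.

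**Theorem 7** *Fix the data, $c$ and $B>0$, and suppose an algorithm as in Lemma 2 exists. Then for every $B'>(1+\varepsilon)B$ there is a $(B,B')$-test set of size $O(N(Q+1)\log(Q+2))$.*

**Remark** At a given level, adaptivity and randomness together therefore save at most a factor $O(N\log(Q+2))$ over the best fixed list of classifiers.

**Running Time** Exponential dependence on $\Lambda$ persists for explicit constraints. We use the Satisfiability Hypothesis (Stearns and Hunt 1990; Brunner et al. 2026): for no $\delta>0$ can 3SAT formulas of size $s$ be decided in time $O(2^{s^{1-\delta}})$. Karnin et al. (2012) proved a related bound for hard margins, in terms of the margin alone.

**Proposition 1** *Under the Satisfiability Hypothesis, for no $\delta>0$ can latent SVM with bags of size two be $(1+\varepsilon)$-approximated in time $2^{O(\Lambda^{1-\delta})}$ times a polynomial in the input size. This holds for each sufficiently small fixed $\varepsilon$. It also holds for $\beta=O(1)$ when $\varepsilon$ is part of the input.*

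The randomized form of the hypothesis gives the same conclusion for randomized algorithms. Under it, the exponent in Theorem 5 is nearly optimal.

## 6 Conclusion

The number of LPs needed to approximate (OPT1) is governed by $N$ and $\Lambda$, and a certified form of PDM attains it up to the constant in the exponent. We have not determined that constant. For large fixed $\Lambda$, the exponent of $N$ lies between about $\Lambda$ and $2\Lambda$. The results are worst-case bounds, and we make no claim about practical speed.

## References

Bădoiu, M., and Clarkson, K. L. 2008. Optimal core-sets for balls. *Computational Geometry* 40.

Barman, S. 2015. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*.

Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; and Simonovits, M. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.

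Brualdi, R. A. 1969. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1.

Brunner, J., et al. (MIT Hardness Group). 2026. ETH is dead, long live SH. arXiv:2611.02650.

Cotter, A.; Shalev-Shwartz, S.; and Srebro, N. 2013. Learning optimally sparse support vector machines. In *ICML*.

Diakonikolas, I.; Kane, D. M.; and Manurangsi, P. 2019. Nearly tight bounds for robust proper learning of halfspaces with a margin. arXiv:1908.11335.

Ding, H., and Xu, J. 2015. Random gradient descent tree: A combinatorial approach for SVM with outliers. In *AAAI*.

Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54.

Felzenszwalb, P. F.; Girshick, R. B.; McAllester, D.; and Ramanan, D. 2010. Object detection with discriminatively trained part-based models. *IEEE TPAMI* 32.

Gärtner, B., and Jaggi, M. 2009. Coresets for polytope distance. In *SoCG*.

Har-Peled, S.; Roth, D.; and Zimak, D. 2007. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*.

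Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Helfrich, S.; Herzel, A.; Ruzika, S.; and Thielen, C. 2021. An approximation algorithm for a general class of multi-parametric optimization problems. arXiv:2109.10076.

Joachims, T. 1999. Transductive inference for text classification using support vector machines. In *ICML*.

Karnin, Z.; Liberty, E.; Lovett, S.; Schwartz, R.; and Weinstein, O. 2012. Unsupervised SVMs: On the complexity of the furthest hyperplane problem. In *COLT*.

Papadimitriou, C. H., and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *JCSS* 43.

Shalev-Shwartz, S.; Singer, Y.; Srebro, N.; and Cotter, A. 2011. Pegasos: Primal estimated sub-gradient solver for SVM. *Math. Programming* 127.

Stearns, R. E., and Hunt, H. B. 1990. Power indices and easier hard problems. *Math. Systems Theory* 23.

Zhou, Y.; Kang, Z.; and Spanos, C. J. 2017. Parametric dual maximization for non-convex learning problems. In *AAAI*.

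## Supplementary Material

We use two elementary facts.

**(F1)** If $\rho\ge1$, then $\mathcal P(\rho w,\rho b;p)\le\rho^2\mathcal P(w,b;p)$. This follows from $(1-\rho t)_+\le\rho(1-t)_+$.

**(F2)** For fixed $w$ and $p$, some optimal bias has the form $y_j-\langle w,\phi_j\rangle$. Indeed, the objective is nonnegative and piecewise linear in $b$, and all its breakpoints have this form.

### Proof of Theorem 2

Write $G=G(p)$. Let $(w^*,b^*)$ and $\alpha$ be optimal, and let $h_i^*$ be the predictions of $(w^*,b^*)$. Put $E=\|w^*\|^2$ and $s=\frac12\sum_i\alpha_i$. By (1), $G=2s-E/2$. The weighted loss of $(w^*,b^*)$ is therefore $2s-E\ge0$. It follows that $G/2\le s\le G$.

*Exchange.* Choose $v=\nu_+-\nu_-\in\mathcal V_k$ to minimize $\|w^*-sv\|$. Set $w=sv$, $r=w^*-w$ and $\tau_0=sD^2/(2k)$. Replacing one chosen vector $\phi_j$ by any $\phi_i$ with the same label adds $(s/k)y_i(\phi_i-\phi_j)$ to $w$. This cannot decrease $\|r\|$, so $y_i\langle r,\phi_i-\phi_j\rangle\le\tau_0$. Averaging over the $k$ chosen vectors with that label gives

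$$y_i\langle r,\phi_i-\nu_{y_i}\rangle\le\tau_0\quad\text{for all }i.$$

*Shift.* Put $b=b^*+\frac12\langle r,\nu_++\nu_-\rangle$ and $\tau=\tau_0+\frac12\langle r,v\rangle$. The last inequality becomes

$$y_ih_i\ge y_ih_i^*-\tau\quad\text{for all }i.\tag2$$

Expanding $E=\|w+r\|^2$ gives

$$\|w\|^2\le E-2\langle r,w\rangle=E-4s(\tau-\tau_0).\tag3$$

In particular, $\tau\le\tau_0+E/(4s)\le\theta/2+1/2<1$.

*Rescaling.* Let $\rho=1/(1-\tau)>0$. By (2),
$$(1-\rho y_ih_i)_+=\rho(1-\tau-y_ih_i)_+\le\rho(1-y_ih_i^*)_+.$$
Now use (3), the identity $\rho^2\tau=\rho^2-\rho$, and $2s\tau_0=s^2D^2/k\le\theta G$:

$$\begin{aligned}\mathcal P(\rho w,\rho b;p)&\le\rho^2(E/2-2s\tau+2s\tau_0)+\rho(2s-E)\\&=2\rho G-\rho^2(G-2s\tau_0)\\&\le G\big(2\rho-(1-\theta)\rho^2\big)\ \le\ \frac G{1-\theta}.\end{aligned}$$

This is the asserted inequality, with $\lambda=\rho s$ and bias $\rho b$.

The left side is at least $G$, so $2\rho-(1-\theta)\rho^2\ge1$. Equivalently, $|1-1/\rho|\le\sqrt\theta$. Thus $1/2\le\rho\le1/(1-\sqrt\theta)$, which gives the range of $\lambda$. ∎

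### Proof of Theorem 3

Write $k=k_L$, $g=g_L$ and $B=gL$, and let $G(p)\le B$.

Suppose first that $G(p+t\mathbf 1)<B$ for all $t\ge0$. Then (1) without its upper bounds has value at most $B$. That problem is the hard margin dual. Hence the sample is separable, and its hard margin classifier has value at most $B\le(1+\varepsilon)L$.

Otherwise, continuity gives $q\ge p$ with $G(q)=B$. Since $(1+1/\varepsilon)D^2B\le g(k-2)\le k-1$, we have

$$\theta=\frac{D^2B}k\le\frac\varepsilon{1+\varepsilon}\Big(1-\frac1k\Big).$$

Hence $1-\theta\ge(1+\varepsilon/k)/(1+\varepsilon)$ and $1-\sqrt\theta\ge1/(2k)$. Theorem 2, applied at $q$, gives a classifier with $\lambda\in[B/4,2kB]$ and value at most $B/(1-\theta)$.

Scale it up by a factor at most $g$ so that $\lambda$ lies on the grid. Then choose its bias by (F2). The result belongs to $\mathcal W(L)$. By (F1), its value at $q$ is at most

$$\frac{g^3(1+\varepsilon)L}{1+\varepsilon/k}\le(1+\varepsilon)L,$$

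because $(1+x/4)^3\le1+x$ on $[0,1]$. Its value at $p\le q$ is no larger. ∎

### Proof of Lemma 1

If $\Delta\le4D$, the first claim is immediate. If $\Delta>4D$, a farthest pair has opposite labels. The convex hulls of the two classes are then at distance at least $\Delta-2D>\Delta/2$. By (1), $G(p)\le\max_s(2s-s^2\Delta^2/8)=8/\Delta^2$.

The classifiers $(0,\pm1)$ show that $\mathrm{OPT}\le2U$. Together with the first claim, this gives the upper bound on $\mathrm{OPT}$.

For each $p\in\mathbb P$, some feasible $\alpha$ has total mass $L_0$ in each class. Its dual value is at least $2L_0-L_0^2\Delta^2/2\ge L_0$. ∎

### Proof of Theorem 4 and the Upper Bounds in Theorem 1

The case $U=0$ is clear. Otherwise, the inequality $L\le\mathrm{OPT}$ holds initially by Lemma 1, and Theorem 3 shows that step 4 preserves it. So any output is $(1+\varepsilon)$-optimal, and $k_L\le k$ throughout.

Each unsuccessful round multiplies $L$ by at least $1+\bar\varepsilon/(4k)$, and $\mathrm{OPT}/L_0\le8k$. There are therefore $O(k\log k/\bar\varepsilon)$ rounds. Each round uses at most $\binom{N+2k-1}{2k}$ directions, $N$ biases and $O(k\log k/\bar\varepsilon)$ scales. This proves Theorem 4.

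For fixed $\varepsilon$ and $\beta$, the count is $O(N^{2k+1})$ with $k\le\lceil\Lambda\rceil+2$. In the range of Theorem 1(1), each of $N$, $k$ and $1/\varepsilon$ is $O\big(\binom{N+\lceil\Lambda\rceil}N\big)$. The inequality $\binom{N+i+j}N\le\binom{N+i}N\binom{N+j}N$ bounds the remaining factor. ∎

### Proof of Theorem 5

Assume $U>0$. By concavity, the optimum is attained at a base $I^*$. Let $(w^*,b^*)$ be an optimal classifier for it, with $b^*$ as in (F2).

*Normalization.* Try all $N$ choices of the index $j$ in (F2), and translate the data so that $\phi_j=0$. For the correct choice, $b^*=y_j$ is known. Also try all numbers $2^tL_0$ with integer $0\le t\le\log_2(16\beta)$. By Lemma 1, one of them lies in $[\mathrm{OPT},2\,\mathrm{OPT})$. Rescale the instance so that this number becomes 1. For the correct choices, Lemma 1 gives

$$\tfrac12\le\mathrm{OPT}\le1,\qquad\|w^*\|^2\le2,\qquad\|\phi_i\|^2\le R^2:=32\beta.$$

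*The walk.* The state consists of a vector $w$, initially $0$, and a power of two $\tau\le1/2$. Let $h_i$ denote the predictions of $(w,b^*)$. One step does the following.

1. Solve the LP for the classifier $(w,b^*)/(1-\tau)$. Record this classifier, an optimal base $I$ and its value $f$.
2. Let $A=\{i\in I:y_ih_i<1-\tau\}$ and $W=\sum_{i\in A}c_i$. Draw $i\in A$ with probability $c_i/W$. Choose $j$ in the cocircuit $\{j:I-i+j\text{ is a base}\}$.
3. Put $d=(Wy_j\phi_j-w)/(W+1)$, or $d=-w$ if $A$ is empty. Replace $w$ by the projection of $w+\tau d/R^2$ onto the ball of radius $\sqrt2$. Choose the next $\tau$.

Note that $\|d\|\le R$.

We first analyze a *guided* walk. For any base $I$ there is a bijection $\pi:I\to I^*$ such that every $I-i+\pi(i)$ is a base (Brualdi 1969). The guided walk chooses $j=\pi(i)$. With $r=w^*-w$ and $\psi=\varepsilon+\|r\|^2\le9$, it uses the power of two $\tau\in(\psi/48,\psi/24]$.

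*Progress.* For $i\in A$, optimality of $I$ and $c_{\pi(i)}=c_i$ imply $y_{\pi(i)}h_{\pi(i)}\le y_ih_i$. Hence

$$\langle r,y_{\pi(i)}\phi_{\pi(i)}\rangle\ge1-y_ih_i-(1-y_{\pi(i)}h^*_{\pi(i)})_+.$$

Multiply by $c_i$ and sum over $A$. Since $\pi$ is injective, the hinge terms total at most $\mathrm{OPT}-\frac12\|w^*\|^2$. We also have

$$(1-\tau)^2f\le\tfrac12\|w\|^2+\sum_{i\in A}c_i(1-y_ih_i)-\tau W$$

and $-\langle r,w\rangle=\frac12(\|w\|^2+\|r\|^2-\|w^*\|^2)$. Combining these facts,

$$(W+1)\,\mathbb E\langle r,d\rangle\ge\tau W+(1-\tau)^2f-\mathrm{OPT}+\tfrac12\|r\|^2.$$

Call the step a failure if $f>(1+\varepsilon)\mathrm{OPT}$. In that case $(1-\tau)^2f-\mathrm{OPT}\ge\varepsilon/8-2\tau$. The right side above is then at least $\tau W-2\tau+\psi/8\ge\tau(W+1)$, so $\mathbb E\langle r,d\rangle\ge\tau$.

Projection does not increase the distance to $w^*$. The next value $\psi'$ therefore satisfies

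$$\mathbb E\psi'\le\psi-\tau^2/R^2\le\psi-\psi^2/(48R)^2.$$

By Jensen's inequality, $\mathbb E[1/\psi']\ge1/\psi+(48R)^{-2}$. Since $0<1/\psi\le1/\varepsilon$ always, the expected number of failures before the first success is at most $(48R)^2/\varepsilon$. With probability at least $1/2$, a success occurs within $T=\lceil2(48R)^2/\varepsilon\rceil$ steps.

*Removing the guide.* A guided step moves $w$ by at most $\tau/R\le\sqrt\psi/8$. Since $\sqrt\psi$ is 1-Lipschitz in $w$, we get $\psi/2\le\psi'\le2\psi$. So the guided walk only halves, keeps or doubles $\tau$.

The actual algorithm guesses the initial $\tau$ among the $O(\log(2/\varepsilon))$ powers of two in $(\varepsilon/48,1/2]$. It then chooses $j$ and the change of $\tau$ uniformly among the permitted options. At each step it agrees with the guide with probability at least $1/(3M)$.

A run of $T$ steps therefore succeeds with probability $\Omega((3M)^{-T}/\log(2/\varepsilon))$. Repeat it $(3M)^{O(\beta/\varepsilon)}$ times for each normalization, and return the best record. ∎

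### Proof of Lemma 2

Run the algorithm with a fixed oracle for $\mathbb P_0$, and stop it if it asks for more than $Q$ LPs. For each query $u$, take the halfspace $\{p:\langle u,p\rangle<\min_{p'\in\mathbb P_0}\langle u,p'\rangle\}$.

If the run outputs $\hat p\ge0$ with $G(\hat p)\le(1+\varepsilon)B$, let $(\hat w,\hat b)$ be optimal for $\hat p$. In that case also take $\{p:\mathcal P(\hat w,\hat b;p)\le(1+\varepsilon)B\}$. None of these halfspaces meets $\mathbb P_0$.

Fix $q$ with $G(q)\le B$ and let $\mathbb P=\mathrm{conv}(\mathbb P_0\cup\{q\})$, so that $\mathrm{OPT}\le B$. Let the oracle for $\mathbb P$ copy the oracle for $\mathbb P_0$ whenever that answer is valid. Use the same random bits in both runs.

If $q$ lies in no query halfspace, the two runs coincide. If the run on $\mathbb P$ also succeeds, then $\hat p$ lies in the last halfspace. Since $\hat p$ is a convex combination of $q$ and a point of $\mathbb P_0$, that halfspace contains $q$. Thus success on $\mathbb P$ implies that $q$ is covered. ∎

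### Proof of Theorem 6

Let $n=\lfloor N/2\rfloor$ and $z_i=e_i+ae_0$ for $1\le i\le n$, where $e_0,\dots,e_n$ are orthonormal. Take the samples $(z_i,+1)$ and $(-z_i,-1)$. Give both the coefficient $C/2$ and the same weight $p_i$. If $N$ is odd, add a duplicate sample of weight zero. Then $D^2=2$.

The objective is even and convex in $b$, so $b=0$ is optimal. For $p\in[0,1]^n$, duality gives

$$G(p)=\max_{0\le\alpha\le Cp}\ \sum_i\alpha_i-\tfrac12\|\alpha\|^2-\tfrac{a^2}2\Big(\sum_i\alpha_i\Big)^2.\tag4$$

*Part (1).* Take $a=0$ and $C=1$, so that $G(p)=\sum_ip_i-\frac12\|p\|^2$. Put $t=\beta/(32\varepsilon)=\Theta(\Lambda)$.

By the Gilbert–Varshamov bound, for every $m\ge2$ there is a code in $\{1,\dots,m\}^\ell$ with at least $m^{\ell/6}$ words and minimum distance at least $\ell/4$. We turn its words into a set $H\subseteq[0,1]^n$, using one block of coordinates per symbol and padding with zeros.

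- If $t<n$, take $\ell=\lfloor t/2\rfloor$, $m=\lfloor n/\ell\rfloor$ and $S=16\varepsilon\ell$. Encode symbol $j$ as $S/\ell$ times the $j$th unit vector of $\mathbb R^m$. Distinct words are at squared distance at least $S^2/(2\ell)=8\varepsilon S$.

- If $t\ge n$, take $\ell=\lfloor n/4\rfloor$, $m=\lfloor\sqrt{t/\ell}\rfloor$ and $S=16\varepsilon t$. With $\omega=2\pi j/m$, encode symbol $j$ as
$$\frac S{4\ell}(1+\cos\omega,\ 1-\cos\omega,\ 1+\sin\omega,\ 1-\sin\omega).$$
Since $\sin(\pi/m)\ge2/m$, distinct words are at squared distance at least $S^2/(2\ell m^2)\ge8\varepsilon S$.

In both cases $m\ge2$ and $S\le\beta/2$. If $c_0$ is small enough, all entries lie in $[0,1]$ and $\ell$ exceeds any prescribed constant.

All points of $H$ have coordinate sum $S$ and equal norm. They therefore share one value $B\in(0,S)$ of $G$. For distinct $q,q'\in H$,

$$G\big((q+q')/2\big)=B+\|q-q'\|^2/8\ge B+\varepsilon S>(1+\varepsilon)B.$$

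Let $\mathbb P_0$ be the convex hull of these midpoints. By concavity, $G>(1+\varepsilon)B$ on $\mathbb P_0$. A halfspace disjoint from $\mathbb P_0$ contains at most one point of $H$. Lemma 2 now gives $Q+1\ge\frac23m^{\ell/6}$.

In the first case, $\Lambda=O(N)$ and $\ell\log m=\Theta(\Lambda\log(1+N/\Lambda))$. In the second, $N=O(\Lambda)$ and $\ell\log m=\Theta(N\log(1+\Lambda/N))$. Each expression is $\Theta\big(\log\binom{N+\lceil\Lambda\rceil}N\big)$ in its range.

*Part (2).* Put
$$k=\lceil\Lambda\rceil-1,\qquad a^2=\max(0,\ 1/\beta-1/k),\qquad\gamma_m=\frac1{2a^2+2/m}.$$
Then $B:=\gamma_k\le\beta/2$. Since $k<\Lambda$, we have $ka^2<1/\varepsilon$. As $m\to\infty$, the ratio $\gamma_m/\gamma_k$ tends to $1+1/(ka^2)>1+\varepsilon$, the limit being infinite if $a=0$. Fix $m>k$, independent of $N$, with $\gamma_m>(1+\varepsilon)B$. Set $C=2\gamma_m$ and assume $n\ge m$.

Let $H$ consist of the indicator vectors of the $k$-subsets of $\{1,\dots,n\}$. At such a point, $\|\alpha\|^2\ge(\sum_i\alpha_i)^2/k$ in (4), so $G\le B$. Let

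$$\mathbb P_0=\Big\{p\in[0,1]^n:\ \sum_i\min(p_i,1/m)\ge1\Big\}.$$

At every point of this polytope, some feasible $\alpha$ has sum $C$ and entries at most $C/m$. Thus $G\ge C-C^2(a^2+1/m)/2=\gamma_m$ on $\mathbb P_0$.

Consider the points of $H$ in a halfspace disjoint from $\mathbb P_0$. Their supports together cover fewer than $m$ coordinates. Otherwise at most $m$ of them would already cover $m$ coordinates, and their average would lie in $\mathbb P_0$. The halfspace therefore contains at most $\binom mk$ points of $H$. Lemma 2 gives

$$Q+1\ge\frac23\binom nk\Big/\binom mk=\Omega(N^k).$$

This also completes the proof of Theorem 1. ∎

### Proof of Theorem 7

Fix $B''$ with $(1+\varepsilon)B<B''<B'$. Let $K\subseteq[0,1]^N$ be a nonempty compact convex set on which $G\le B''$. The function $\mathcal P$ is convex in $(w,b)$ and affine in $p$, so the minimax theorem gives
$$\inf_{w,b}\max_{p\in K}\mathcal P(w,b;p)=\max_{p\in K}G(p)\le B''.$$
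Hence a single classifier has value at most $B'$ on all of $K$.

Let $\mathbb P_0=\{p\in[0,1]^N:G(p)\ge B''\}$. If it is empty, one classifier suffices. Otherwise apply Lemma 2. To each $q$ with $G(q)\le B$, associate the event that the random family covers $q$. Each event has probability at least $2/3$.

Any $m\ge N$ families involve at most $m(Q+1)$ affine functions on $\mathbb R^N$. These have at most $(O(m(Q+1)/N))^N$ sign patterns. The class of events therefore has VC dimension $O(N\log(Q+2))$.

By the $\varepsilon$-net theorem (Haussler and Welzl 1987), in a class of VC dimension $d\ge1$, some $O(d)$ outcomes meet every event of probability at least $1/2$. Thus $O(N(Q+1)\log(Q+2))$ halfspaces disjoint from $\mathbb P_0$ cover all the points $q$. For each halfspace that meets the cube, apply the first paragraph to the closure of the intersection. The resulting classifiers form the test set. ∎

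### Proof of Proposition 1

We use the following consequence of the quasilinear PCP theorem (Dinur 2007) and the reductions of Papadimitriou and Yannakakis (1991). There are constants $d,\gamma>0$ and a polynomial time map from formulas of size $s$ to a graph and a threshold $K\ge0$. The graph has $n=s\,\mathrm{polylog}(s)$ vertices and degree at most $d$. Its maximum cut is at least $K$ if the formula is satisfiable, and at most $K-\gamma n$ otherwise.

Let $1/n\le\varepsilon\le\gamma/(2d)$ and $C=2\varepsilon/\gamma\le1/d$. Orient the edges, and let $\xi_v$ be the signed edge incidence vector of vertex $v$. For each vertex, create a positive bag $\{\xi_v,-\xi_v\}$ with coefficient $C$. Add one negative sample at the origin, with coefficient $Cn$ and weight one.

A vertex of $\mathbb P$ is a choice of signs $\sigma\in\{\pm1\}^n$. There, (1) reads

$$G=\max_{0\le\alpha_v\le C}\ 2\sum_v\alpha_v-\tfrac12\Big\|\sum_v\alpha_v\sigma_v\xi_v\Big\|^2.$$

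At $\alpha=C\mathbf 1$, every partial derivative is at least $2-2Cd\ge0$, so this point is optimal. Since $\|\sum_v\sigma_v\xi_v\|^2=4\,\mathrm{cut}(\sigma)$ and $G$ is concave,

$$\mathrm{OPT}=2Cn-2C^2\,\mathrm{maxcut}.$$

The satisfiable and unsatisfiable cases are separated by a gap of $2C^2\gamma n=4\varepsilon Cn$, whereas $\varepsilon\,\mathrm{OPT}\le2\varepsilon Cn$. A $(1+\varepsilon)$-approximation therefore decides the formula.

Finally, $D^2\le4d$, so we may take $\beta=8dCn=O(\varepsilon n)$. This gives $\Lambda=O(n)$, and the stated running time would contradict the hypothesis. A constant $\varepsilon$ proves the first claim, and $\varepsilon=1/n$ proves the second. ∎
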